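# Perfect Privacy for Linear Statistics of Bounded Real Inputs: Rational, Algebraic and Transcendental Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents in a connected network hold inputs $s\in[0,1]^n$ and wish to reveal $As$, for a public real $k\times n$ matrix $A$, and nothing else. For the sum, masks modulo one achieve this with one published real per agent. This paper asks for which $A$ one real is still enough. If the decoder consists of finitely many analytic pieces on compact boxes, one real is enough exactly when row operations and column scalings can make all entries of $A$ *algebraic*. If the published values lie on a circle and the encoders and decoder are continuous, it is enough exactly when the entries can be made *rational*. For decoders that apply a linear map and one of finitely many corrections, we determine all feasible message sizes; a generic matrix with $k<n$ then needs exactly $k(n-k)+1$ reals in total. Our protocols use no dealer and are perfectly private against every passive coalition that is not a vertex cut. The lower bounds hold even with a dealer and no coalition.

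## I. Introduction

Many uses of distributed averaging, such as sensor fusion and least-squares estimation, need several linear combinations of the same private measurements. Fitting a line through the readings of $n$ sensors already needs two. We write the required combinations as $As$, where $A$ has $k$ rows.

Gupta, Katz and Chopra [1] showed how to reveal the sum of bounded real inputs with perfect privacy, extending schemes with zero-sum masks [2], [3]. Each agent adds a mask to its input modulo one and publishes the result, called its *effective input*. Passive colluding agents that do not form a vertex cut learn only the sum. Masks on a torus have since been used in federated learning [4]. These protocols compute $As$ by being run $k$ times, so that each agent publishes $k$ reals in order to hide one.

Over a finite field there is no such overhead. Yuan and Sun [5] show that masks from the kernel of $A$ allow one symbol per agent for every $A$; the associated key rates are studied in [5], [6]. Over the reals, large masks from the kernel also give one real per agent. However, as in other analog schemes with additive noise [7], some information then leaks, because a nonzero real vector space has no uniform distribution. We ask when one real per agent and perfect privacy can be had together.

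### A. Summary of Contribution

The answer depends on the arithmetic of $A$. Call $A$ *essentially algebraic* (or *essentially rational*) if invertible row operations and nonzero column scalings make its entries algebraic (or rational). Every single row is essentially rational, so the distinction cannot be seen in averaging.

Some regularity must be imposed, since a measurable map can pack $k$ reals into one. We consider three conditions, each of which the protocol of [1] satisfies after scaling its inputs.

1. For decoders with finitely many analytic pieces on compact boxes, one real per agent suffices if and only if $A$ is essentially algebraic (Theorem 2).
2. For continuous protocols on the circle, one point per agent suffices if and only if $A$ is essentially rational (Theorem 3).
3. For decoders that are linear up to finitely many corrections, we determine how many reals each agent must publish. With fewer reals and a fixed number of corrections, the least leakage is of order $1/R$, where $R$ bounds the agents' contributions (Theorem 1).

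The counts concern the values published once the inputs are known. The preliminary exchange of randomness is not counted, and ours is larger than that of [1].

The lower bounds are proved in the private simultaneous messages model of Feige, Kilian and Naor [8], with real messages. For rational matrices, our protocol is the natural combination of [1] and [5]. For algebraic matrices, it replaces the integers by a cut-and-project set in the sense of Meyer [9]. The main lower bound treats real corrections as formal symbols, in the spirit of Dehn's work on dissections [10]. The same algebraicity condition occurs in a counting theorem of Laczkovich and Ruzsa on similar copies of a pattern [11], and sensitivity to the arithmetic of coefficients is known for interference channels [12]. We know of no earlier characterization of this kind for private aggregation.

## II. Notation and Preliminaries

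Let $\mathbb A$ be the field of real algebraic numbers, and let $\mathbb T=\mathbb R/\mathbb Z$. The columns of $A$ are $A_1,\dots,A_n$, and its kernel is $N$. "Uniform" on a compact group refers to Haar measure.

**Definition 1.** A tuple $(d_1,\dots,d_n)$ of positive integers is *admissible* for $A$ if there is an invertible real matrix $M$ such that, for every $i$, the entries of $MA_i$ span a space of dimension at most $d_i$ over $\mathbb A$.

Equivalently, $MA_i$ is a real combination of $d_i$ vectors of $\mathbb A^k$. Thus $(1,\dots,1)$ is admissible exactly when $A$ is essentially algebraic.

Let $K\subset\mathbb R$ be a number field with ring of integers $\mathcal O$. The Minkowski embedding [13, Ch. I] sends $\gamma\in K$ to $(\gamma,\gamma^*)\in\mathbb R\times W$. Here $\gamma^*$ lists the other conjugates of $\gamma$, one from each complex pair, and $W$ is a product of copies of $\mathbb R$ and $\mathbb C$ with the maximum norm. We use three standard facts.

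- **(F1)** The image of $\mathcal O$ is a full lattice. Hence $\mathbb T_K=(\mathbb R\times W)/\mathcal O$ is a torus, on which $\mathcal O$ acts by coordinatewise multiplication.
- **(F2)** The line $\mathbb R\times\{0\}$ is dense in $\mathbb T_K$. Indeed, every character has the form $z\mapsto e^{2\pi i\operatorname{Tr}(\beta z)}$ with $\beta\in K$, and it is trivial on that line only if $\beta=0$.
- **(F3)** If $0\ne\gamma\in\mathcal O$ and $\|\gamma^*\|\le1$, then $|\gamma|\ge1$, since the product of all conjugates of $\gamma$ is a nonzero integer.

We also use the following consequence of the Tarski–Seidenberg transfer principle [14].

- **(F4)** In the real solution set of a system of polynomial equations over $\mathbb Q$, the points with algebraic coordinates are dense.

### A. Problem Formulation

The agents $\mathcal V=\{1,\dots,n\}$ communicate over the private links of a connected undirected graph $\mathcal G$. Agent $i$ holds $s_i\in[0,1]$. The matrix $A$ has rank $k$ and no zero column. A coalition $\mathcal C$ follows the protocol but pools its information. It is *not a vertex cut* if the honest agents $\mathcal H=\mathcal V\setminus\mathcal C$ induce a nonempty connected graph.

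A protocol has two phases. In the first, the agents exchange random values that do not depend on the inputs. We denote all this randomness by $\omega$, a point of a standard Borel probability space. From $s_i$ and the part of $\omega$ it has seen, agent $i$ forms an effective input $x_i(s_i,\omega)\in\mathbb R^{d_i}$. We call $(d_1,\dots,d_n)$ the *sizes*. In the second phase, $x=(x_1,\dots,x_n)$ is treated as public and a decoder $D$ is applied. All maps are Borel, and we require
$$D(x(s,\omega))=As\quad\text{for all }s,\omega .$$
The *view* of $\mathcal C$ consists of $s_{\mathcal C}$, its first-phase data, and $x$.

**Definition 2.** A protocol is *perfectly $\mathcal C$-private* if the view of $\mathcal C$ has the same law under $s$ and $s'$ whenever $s_{\mathcal C}=s'_{\mathcal C}$ and $As=As'$. Its *leakage* is the supremum, over pairs with $As=As'$, of the total variation distance between the laws of $x(s,\cdot)$ and $x(s',\cdot)$.

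The first notion is that of [1], with $As$ in place of the sum. Zero leakage is the case $\mathcal C=\emptyset$. Our lower bounds use only the leakage, and they allow every agent to know all of $\omega$.

**Definition 3.**

- A protocol is *linear* if there are matrices $B_i$ and a finite set $\Lambda\subset\mathbb R^k$ of *carries* such that $\sum_iB_ix_i-As\in\Lambda$ always. It has *range* $R\ge1$ if $\|B_ix_i\|\le R$ always.
- A decoder is *piecewise analytic* if there are finitely many compact boxes $Q_\ell$, maps $D_\ell$ that are real-analytic near $Q_\ell$, and a Borel rule $\ell(x)$, such that every $x$ that occurs satisfies $x\in Q_{\ell(x)}$ and $D(x)=D_{\ell(x)}(x)$.
- A *continuous circle protocol* has $x_i\in\mathbb T$, with $x_i$ continuous in $s_i$ for each $\omega$, and has $D$ continuous on $\mathbb T^n$.

In [1], the carry is the integer part of the sum of the effective inputs. Every linear protocol with bounded effective inputs has a piecewise analytic decoder. Note that the first two conditions allow arbitrary Borel encoders.

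## III. Private Computation of Linear Statistics

Let $(d_1,\dots,d_n)$ be admissible and let $d=\sum_id_i$. Partition $\{1,\dots,d\}$ into sets $J_i$ of size $d_i$, and call agent $i$ the *owner* of the indices in $J_i$. Write
$$MA_i=\sum_{j\in J_i}t_jP_j,\qquad t_j\in\mathbb R,\quad P_j\in\mathbb A^k .$$
After clearing denominators, the matrix $P=[P_1,\dots,P_d]$ has entries in the ring of integers $\mathcal O$ of some number field $K\subset\mathbb R$. Put $\sigma_j=t_js_i$ for $j\in J_i$, so that $P\sigma=MAs$. Multiplying $M$ and the $t_j$ by a small constant, we may assume that $\|P\sigma\|_\infty<1/2$ for all inputs.

The masks will come from the compact group
$$\mathcal M=\{a\in\mathbb T_K^d:\ Pa=0\}.$$
A point of $\mathbb T_K$ has $[K:\mathbb Q]$ real coordinates, but only one of them needs to be published if its representative is chosen well. Fix $\varepsilon>0$ with $\varepsilon\sum_j\|P_{lj}^*\|\le1/2$ for every row $l$. By (F2) and compactness, there is a $\rho$ such that every $q\in\mathbb T_K$ has a representative $(x,w)$ with
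$$|x|\le\rho,\qquad\|w\|\le\varepsilon .$$
Make a Borel choice of representative, and let $\operatorname{rep}(q)$ be its first coordinate. For $K=\mathbb Q$ one can take the fractional part.

The first phase has three steps.

1. Each agent $i$ draws $u^{(i)}$ uniformly from $\mathcal M$.
2. For each $j\le d$, with fresh randomness, every agent $i$ sends an independent uniform $r_{il}\in\mathbb T_K$ to each neighbor $l$ and computes
$$\mu_i=\sum_l(r_{li}-r_{il}).$$
Every agent except the owner of $j$ floods $u^{(i)}_j+\mu_i$. The owner adds these values to its own and obtains $a_j=\sum_iu_j^{(i)}$.
3. The effective input of agent $i$ consists of the $d_i$ reals
$$\operatorname{rep}\big(a_j+(\sigma_j,0)\big),\qquad j\in J_i .$$

In the second phase the agents compute $Px$, by flooding or by any exact consensus algorithm. They round each entry to the nearest point of
$$\mathcal Z=\{\gamma\in\mathcal O:\ \|\gamma^*\|\le1/2\},$$
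obtaining a vector $\lambda$, and output $M^{-1}(Px-\lambda)$.

To check correctness, let $(x,w)\in\mathbb R^d\times W^d$ collect the chosen representatives. Since $a\in\mathcal M$, there is a $\lambda\in\mathcal O^k$ with
$$Px=P\sigma+\lambda,\qquad P^*w=\lambda^* .$$
By the second equation and the choice of $\varepsilon$, the entries of $\lambda$ lie in $\mathcal Z$. By (F3), distinct points of $\mathcal Z$ are at least $1$ apart. Since $\|P\sigma\|_\infty<1/2$, rounding recovers $\lambda$, and the output is $As$. As $x$ is bounded, only finitely many $\lambda$ occur. The protocol is therefore linear, with carries $M^{-1}\lambda$.

### A. Privacy Analysis

Step 2 relies on the following result. It is proved for the circle in [1, Lemma 2 and the proof of Theorem 1], and it applies to each circle factor of $\mathbb T_K$.

**Lemma 1.** If $\mathcal C$ is not a vertex cut then, given the values $r_{il}$ on the edges incident to $\mathcal C$, the masks $(\mu_i)_{i\in\mathcal H}$ are uniform subject to $\sum_{i\in\mathcal V}\mu_i=0$.

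**Lemma 2.** The protocol above is perfectly $\mathcal C$-private whenever $\mathcal C$ is not a vertex cut.

The proof is in Appendix A.

For the converse, we study how the probabilities of the carries vary with the inputs. Agent $i$ can move probability only between carries that differ by a vector it is able to contribute. This confines its effect to a subspace defined over $\mathbb Q$, whatever the numerical values of the carries. Privacy forces the effects of the agents to satisfy the same linear relations as the columns of $A$. The next lemma turns these two observations into a restriction on $A$.

**Lemma 3.** Let $A$ have nonzero columns and any rank, and let $m\ge1$. There is a constant $c=c(A,m)>0$ with the following property. Let $E_i\subseteq\mathbb R^k$ be subspaces, and let $z_i(s_i,\omega)\in E_i$ be measurable with $\|z_i\|\le R$, where $R\ge1$. Suppose that

1. for almost every $(s,\omega)$, the vector $\sum_iz_i-As$ lies in a fixed set $\Lambda$ of at most $m$ points;
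2. for almost every $(s,v)\in[0,1]^n\times N$ with $s+v\in[0,1]^n$, the laws of $z(s,\cdot)$ and $z(s+v,\cdot)$ are within total variation distance $\eta$.

If $\eta<c/R$, then $(\dim E_1,\dots,\dim E_n)$ is admissible for $A$.

The proof is in Appendix B. Applying the lemma with $z_i=B_ix_i$ and $E_i$ the image of $B_i$, and combining it with Lemma 2, we obtain:

**Theorem 1.**

(a) If $(d_1,\dots,d_n)$ is admissible, then every connected graph has a linear protocol of these sizes, with bounded effective inputs, that is perfectly $\mathcal C$-private for every $\mathcal C$ that is not a vertex cut.

(b) Otherwise, every linear protocol of these sizes with at most $m$ carries and range $R$ has leakage at least $c(A,m)/R$.

The order $1/R$ in (b) is attained for large $R$ by $x=s+v$, with $v$ uniform in a ball of $N$ of radius proportional to $R$. So for inadmissible sizes, a fixed number of carries improves on plain additive noise by at most a constant factor.

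For agents that publish a single real, nonlinear decoding does not help.

**Theorem 2.** If a protocol with a piecewise analytic decoder has zero leakage, then the columns $A_i$ with $d_i=1$ form an essentially algebraic matrix. Consequently, such a protocol with one real per agent exists if and only if $A$ is essentially algebraic.

The function $\operatorname{rep}$ has jumps. For $K=\mathbb Q$ they disappear when its values are read on a circle. In general they cannot be avoided.

**Theorem 3.** A continuous circle protocol with zero leakage exists if and only if $A$ is essentially rational.

These theorems are proved in Appendices C and D. In both, the protocol can be taken perfectly $\mathcal C$-private for all $\mathcal C$ that are not vertex cuts. We record two further consequences, proved in Appendix E.

**Corollary 1.** If $k<n$ and the entries of $A$ are algebraically independent over $\mathbb Q$, then the minimum of $\sum_id_i$ over linear protocols with zero leakage is $k(n-k)+1$.

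Almost every matrix satisfies this hypothesis. For such matrices and $n\gg k$, running the protocol of [1] $k$ times is nearly optimal among linear protocols. For essentially algebraic matrices it publishes $k$ times more reals than necessary.

**Corollary 2.** Fix $k,n,m$, and consider matrices in which every column is a combination of the others. Up to row operations and column scalings, only finitely many of them have a linear protocol with zero leakage, one real per agent and at most $m$ carries.

## IV. Illustration

Consider four agents and
$$A=\begin{pmatrix}1&0&1&1\\0&1&1&\theta\end{pmatrix}.$$
The four column directions have cross-ratio $\theta$, which row operations and column scalings preserve. For $\theta=3$ there is a perfectly private continuous circle protocol. For $\theta=\sqrt2$ there is none, but one real per agent suffices. For $\theta=\pi$, five reals in total are necessary and sufficient with a piecewise analytic decoder. If $\pi$ is replaced by a sequence of rational approximations converging to it, Corollary 2 shows that the number of carries in linear protocols with four reals and zero leakage tends to infinity.

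We trace the protocol for $\theta=\sqrt2$. Take $\mathcal O=\mathbb Z[\sqrt2]$, $P=A$, $\sigma=s/10$ and $\varepsilon=1/7$. Let $\operatorname{rep}$ use a permitted representative with the smallest $|x|$. Suppose that $s=(0.1,0.2,0.3,0.4)$ and that, to four decimals,
$$a_1=(-1.5,\,-0.2),\quad a_2=(-1.9142,\,0.0414),\quad a_3=(0.5,\,0.1),\quad a_4=(1,\,0.1).$$

1. Only agent 1 has a second coordinate outside $[-\varepsilon,\varepsilon]$. It adds the lattice point $(3+2\sqrt2,\,3-2\sqrt2)$.
2. The effective inputs are $x=(4.3384,\,-1.8942,\,0.53,\,1.04)$, and $Px=(5.9084,\,0.1066)$.
3. Here $\mathcal Z=\{0,\pm2.4142,\pm5.8284,\pm8.2426,\dots\}$, so rounding gives $\lambda=(5.8284,\,0)$. The output is $10(Px-\lambda)=(0.8,\,1.066)=As$.

More generally, fitting a line through sensors at distinct positions $\theta_1,\dots,\theta_n$ corresponds to $A_i=(1,\theta_i)^T$. Sending three positions to $0,1,\infty$ shows that a set of these columns is essentially algebraic exactly when all cross-ratios of its positions are algebraic. Let $\nu$ be the largest size of such a set. By Theorems 1 and 2, the least total number of reals with zero leakage and a piecewise analytic decoder is $2n-\nu$.

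## V. Conclusion

Masking with one real per agent extends from the sum to every essentially algebraic linear statistic, with perfect privacy under the same vertex-cut condition. With piecewise analytic decoders it extends no further, and with continuous circle protocols it stops at essentially rational statistics.

The saving persists when the published values have finite precision, since rounding the effective inputs preserves perfect privacy. For a fixed essentially algebraic $A$, each agent can therefore publish $\log_2(1/\delta)+O(1)$ bits for accuracy $\delta$, compared with $k\log_2(1/\delta)+O(1)$ bits for $k$ separate sums.

Two cases remain open. For $k\ge3$, we have not shown that admissibility is necessary for general piecewise analytic decoders when some agents publish several reals. We also have no lower bound for discontinuous decoders with infinitely many pieces.

## Appendix

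### A. Proof of Lemma 2

Let $u=\sum_{i\in\mathcal H}u^{(i)}$. It is uniform on $\mathcal M$ and independent of $(u^{(i)})_{i\in\mathcal C}$.

Condition on all the $u^{(i)}$, and consider run $j$ of Step 2. The edge values seen by $\mathcal C$ are independent and uniform. Given these, Lemma 1 describes the values flooded by honest agents.

- If the owner of $j$ is honest, one honest value is withheld, and the others are independent and uniform.
- If the owner is in $\mathcal C$, the honest values are uniform subject to having sum $u_j-\sum_{i\in\mathcal C}\mu_i$.

The runs use independent randomness. Hence the conditional law of the first-phase data of $\mathcal C$ depends only on $(u^{(i)})_{i\in\mathcal C}$ and on those $u_j$ whose owner is in $\mathcal C$.

Put $q=u+(\sigma,0)\in\mathbb T_K^d$. The $u_j$ just mentioned are determined by $q$ and $s_{\mathcal C}$, and $x$ is obtained by applying $\operatorname{rep}$ to $q+\sum_{i\in\mathcal C}u^{(i)}$. So the whole view is a fixed randomized function of $s_{\mathcal C}$, $(u^{(i)})_{i\in\mathcal C}$ and $q$.

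Finally, $q$ is independent of $(u^{(i)})_{i\in\mathcal C}$ and uniform on the coset $\mathcal M+(\sigma,0)$. If $As=As'$, then $P(\sigma-\sigma')=0$, so $(\sigma-\sigma',0)\in\mathcal M$ and the two cosets coincide. ∎

### B. Proof of Lemma 3

Below, $\kappa$ denotes constants that depend only on $A$ and $m$. Write $\lambda(s,\omega)=\sum_iz_i-As$. After removing the points of $\Lambda$ that never occur, all its points have norm at most $\kappa R$.

Let $(e_\lambda)_{\lambda\in\Lambda}$ be the standard basis of $\mathbb R^\Lambda$. Define a linear map $\Pi:\mathbb R^\Lambda\to\mathbb R^k$ and subspaces $U_i$ by
$$\Pi e_\lambda=\lambda,\qquad U_i=\operatorname{span}\{e_\lambda-e_{\lambda'}:\ \lambda-\lambda'\in E_i\}.$$
Then $\|\Pi\|\le\kappa R$ and $\Pi U_i\subseteq E_i$. Each $U_i$ is spanned by integer vectors. Once $\Lambda$ is numbered, the tuple $(U_1,\dots,U_n)$ belongs to a finite list depending only on $n$ and $m$.

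Fix a smooth function $\varphi$ with compact support in $(0,1)^n$ and integral $1$, and set
$$\xi_i=\mathbb E\int e_{\lambda(s,\omega)}\,\partial_i\varphi(s)\,ds .$$

*Step 1: $A_i\in E_i$ and $\xi_i\in U_i$.* For almost every choice of $\omega$ and of the other inputs $s_{-i}$, we have $\lambda\in\Lambda$ for almost every $s_i$. Fix such a choice. Two distinct values $s_i,s_i'$ give the same $\lambda$, and then
$$z_i(s_i,\omega)-z_i(s_i',\omega)=(s_i-s_i')A_i .$$
Thus $A_i\in E_i$. It follows that, as $s_i$ varies, all values of $\lambda$ are congruent modulo $E_i$. Since $\int\partial_i\varphi\,ds_i=0$, the integral of $e_\lambda\,\partial_i\varphi$ over $s_i$ lies in $U_i$. Hence $\xi_i\in U_i$.

*Step 2: the $\xi_i$ nearly satisfy the relations among the $A_i$.* Let $g$ be a bounded Borel function, and put $G(s)=\mathbb E\,g(z(s,\omega),As)$. By hypothesis 2, on almost every translate of $N$, the function $G$ is almost everywhere within $2\eta\sup|g|$ of a constant. For $v\in N$, the directional derivative $\partial_v\varphi$ integrates to zero over each translate of $N$. Therefore
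$$\Big|\int G\,\partial_v\varphi\,ds\Big|\le\kappa\eta\|v\|\sup|g|. \tag{1}$$
Taking for $g$ the indicator of each carry in turn gives
$$\Big\|\sum_iv_i\xi_i\Big\|\le\kappa\eta\|v\|\qquad(v\in N). \tag{2}$$

*Step 3: $\Pi\xi_i$ is close to $A_i$.* Since $z_j$ depends on $s$ only through $s_j$, we have $\int z_j\,\partial_i\varphi\,ds=0$ for $j\ne i$. Integration by parts then gives
$$\Pi\xi_i=A_i+\zeta_i,\qquad \zeta_i=\mathbb E\int z_i\,\partial_i\varphi\,ds .$$
Let $I$ be the set of indices $i$ for which some $v\in N$ has $v_i=1$. For such $i$ and $v$ we have $\zeta_i=\mathbb E\int z_i\,\partial_v\varphi\,ds$. Applying (1) to the coordinates of $z_i$ yields
$$\|\Pi\xi_i-A_i\|\le\kappa R\eta\qquad(i\in I). \tag{3}$$

*Step 4: making the relations exact.* Consider the linear map that sends a tuple $(y_i)\in\bigoplus_iU_i$ to the function $v\mapsto\sum_iv_iy_i$ on $N$. The distance from a tuple to the kernel of this map is at most a constant times the norm of its image. The constant can be chosen uniformly over the finite list of tuples $(U_i)$. By (2), there are therefore $\xi_i'\in U_i$ with
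$$\|\xi'_i-\xi_i\|\le\kappa\eta,\qquad\sum_iv_i\xi'_i=0\quad(v\in N).$$
Let $Y=\operatorname{span}\{A_i:i\in I\}$. The second property shows that $LA_i=\xi_i'$, for $i\in I$, defines a linear map $L:Y\to\mathbb R^\Lambda$. By (3) and the bound on $\|\Pi\|$,
$$\|\Pi Ly-y\|\le\kappa R\eta\|y\|\qquad(y\in Y). \tag{4}$$
Let $c$ be the reciprocal of this last $\kappa$. If $\eta<c/R$, then $\Pi L$ is injective.

*Step 5: making the carries algebraic.* For a $k\times|\Lambda|$ matrix $\Pi'$, the conditions
$$\dim\Pi'U_i\le\dim E_i\qquad(1\le i\le n)$$
say that certain minors vanish. They are polynomial equations over $\mathbb Q$, and $\Pi$ is a solution. By (F4), there is a solution $\Pi'$ with algebraic entries, so close to $\Pi$ that $M=\Pi'L$ is still injective on $Y$. For $i\in I$, the vector $MA_i$ lies in $\Pi'U_i$, which is spanned by at most $\dim E_i$ algebraic vectors.

The columns $A_i$ with $i\notin I$ occur in no linear relation, so they are independent modulo $Y$. Extend $M$ to an invertible map of $\mathbb R^k$ that sends them to suitable standard basis vectors. Since $\dim E_i\ge1$ by Step 1, this $M$ shows that $(\dim E_1,\dots,\dim E_n)$ is admissible. ∎

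### C. Proof of Theorem 2

Sufficiency follows from Theorem 1(a). For necessity, we construct functions $z_i$ to which Lemma 3 applies with $\eta=0$ and $E_i=\mathbb RA_i$.

*Step 1: removing the agents with $d_i>1$.* Fix their inputs at $0$, and condition on their effective inputs, which now depend only on $\omega$. Take two inputs $s,s+v$ of the remaining agents with the same output. For almost every value of the conditioning, the two conditional laws of $x$ agree. By Fubini's theorem, we can fix one value for which they agree for almost every such pair $(s,v)$, and on which the conditional law is concentrated. Substitute this value into the decoder. We may thus assume that every $d_i=1$, with privacy in the almost-everywhere sense of Lemma 3.

*Step 2: each piece is additive.* Since $D$ recovers $As$ and $A_i\neq0$, every map $x_i(\cdot,\omega)$ is injective. It therefore sends Lebesgue measure to a measure without atoms.

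Subdivide the boxes along a common grid, so that the $i$th sides of any two boxes either coincide or share at most one point. Discard the pieces that are used only on a null set of pairs $(s,\omega)$.

We need the following fact. If a function is analytic near a compact box and is not identically zero on it, then its zero set in the box is null for every product of finite measures without atoms. This follows by induction on the dimension, using Fubini's theorem and the finiteness of the zero set in one variable.

For a remaining piece $\ell$, choose $\omega$ such that $S=\{s:\ell(x(s,\omega))=\ell\}$ has measure $|S|>0$. Fix $i$. Consider the pairs $s,s'\in S$ that stay in $S$ when their $i$th coordinates are exchanged. By two applications of the Cauchy–Schwarz inequality, these pairs have measure at least $|S|^4$. For each such pair, with $x=x(s,\omega)$ and $x'=x(s',\omega)$,
$$D_\ell(x)-D_\ell(x_i',x_{-i})=(s_i-s_i')A_i=D_\ell(x_i,x'_{-i})-D_\ell(x').$$
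By the fact above, the two outer expressions are equal, and parallel to $A_i$, for all $x,x'\in Q_\ell$. Since this holds for every $i$,
$$D_\ell(x)=\sum_ih_{i\ell}(x_i)A_i-\lambda_\ell \tag{5}$$
for a constant vector $\lambda_\ell$ and analytic scalar functions $h_{i\ell}$. We normalize $h_{i\ell}$ to vanish at the left end of the $i$th side of $Q_\ell$.

*Step 3: the pieces agree.* Put $z_i=h_{i,\ell(x)}(x_i)A_i$, and put $z_i=0$ on discarded pieces. Then $z$ is a bounded function of $x$, so it inherits privacy. By (5), $\sum_iz_i-As$ lies almost everywhere in the finite set $\{\lambda_\ell\}$. It remains to remove the dependence of $z_i$ on $s_{-i}$.

Fix $\omega$, $s_{-i}$ and $s'_{-i}$. Classify the values $s_i$ by the pair $(\ell,\ell')$ of pieces used at $(s_i,s_{-i})$ and $(s_i,s'_{-i})$. Consider a class of positive measure in which neither piece was discarded. By (5) and correctness, both $h_{i\ell}(x_i)-s_i$ and $h_{i\ell'}(x_i)-s_i$ are constant on this class.

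The $i$th sides of the two boxes share infinitely many points, so they coincide. The analytic function $h_{i\ell}-h_{i\ell'}$ is constant on an infinite subset of that side. It is therefore constant, and it is zero by the normalization.

Hence $z_i$ agrees almost everywhere with its average over $s_{-i}$. Replace it by this average, which is a function of $(s_i,\omega)$ with values in $\mathbb RA_i$. Both hypotheses of Lemma 3 are preserved, so $(1,\dots,1)$ is admissible. ∎

### D. Proof of Theorem 3

If $A$ is essentially rational, use the protocol of Section III with $K=\mathbb Q$, and publish $x_i=a_i+\sigma_i\in\mathbb T$. Then $Px=P\sigma$ modulo one. The entries of $P\sigma$ lie in a compact subinterval of $(-1/2,1/2)$, so a continuous map $\mathbb T\to\mathbb R$ recovers them. Privacy follows from Lemma 2.

Conversely, take a continuous circle protocol with zero leakage.

*Step 1: translations.* Each $x_i(\cdot,\omega)$ is continuous and injective. Hence $X_\omega=x(\cdot,\omega)$ maps $(0,1)^n$ homeomorphically onto a product of open arcs. Let $U\subseteq\mathbb T^n$ be the union of these products.

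A transition map $X_{\omega'}^{-1}X_\omega$ acts coordinatewise and preserves $As$. Varying one coordinate at a time shows that it is locally a translation. Motion with constant velocity $v\in\mathbb R^n$ is therefore well defined in $U$. Let $\tau_v$ denote this motion for unit time, wherever it exists.

*Step 2: an action of $N$.* Let $s^\circ$ be the center of the cube, and let $S$ be the support of the law of $x(s^\circ,\cdot)$. Moving $s_i$ from $1/2$ to $0$ or $1$ changes $D$ by $\pm A_i/2$. As $D$ is uniformly continuous, there is a $\delta>0$ such that the image of every $X_\omega$ contains the $\delta$-neighborhood of $X_\omega(s^\circ)$. Thus $S$ is a compact subset of $U$.

For all small $v$, the map $\tau_v$ is consequently defined and continuous on $S$. If also $v\in N$, then $\tau_vX_\omega(s^\circ)=X_\omega(s^\circ+v)$ has the same law as $X_\omega(s^\circ)$, so $\tau_vS\subseteq S$. For small $v,v'$ we have $\tau_v\tau_{v'}=\tau_{v+v'}$ on $S$. By iteration, the maps $\tau_v$ with $v\in N$ form a continuous action of $N$ on $S$.

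*Step 3: a lattice of periods.* On $S$ we have $D=As^\circ$, so two points of $S$ in one chart differ by an element of $N$. Hence, for each $x\in S$, the map $v\mapsto\tau_vx$ is a local homeomorphism from $N$ to $S$. All orbits are then open in $S$, so they are also closed and compact. Fix $x\in S$. Its stabilizer $\Gamma$ is discrete and $N/\Gamma$ is compact, so $\Gamma$ spans $N$.

Motion with $v_i=0$ does not change the $i$th coordinate. So the $i$th coordinate of $\tau_vx$ depends on $v\in N$ only through $v_i$, and a chart shows that it is injective in $v_i$ near $0$. The group $\{\gamma_i:\gamma\in\Gamma\}$ is therefore discrete, and lies in $t_i\mathbb Z$ for some $t_i>0$.

It follows that the kernel of $A\operatorname{diag}(t_1,\dots,t_n)$ is spanned by integer vectors. The row space of this matrix then has a rational basis, so $A$ is essentially rational. ∎

### E. Proofs of Corollaries 1 and 2

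*Corollary 1.* By Theorem 1, we must minimize $d=\sum_id_i$ over admissible sizes.

Any $k$ columns of $A$ are independent. So some $M$ sends the first $k+1$ columns to multiples of the $k$ standard basis vectors and of the all-ones vector. These agents need one real each, and the others need at most $k$. The total is
$$(k+1)+k(n-k-1)=k(n-k)+1 .$$

Conversely, for admissible sizes, the entries of $MA$ are $\mathbb A$-linear combinations of $d$ reals $t_1,\dots,t_d$, where we may take $t_1\ne0$. The reduced row echelon form $[\,I_k\mid X\,]$ of $A$ is also that of $MA/t_1$. Its entries thus lie in $\mathbb A(t_2/t_1,\dots,t_d/t_1)$, a field of transcendence degree at most $d-1$. The $k(n-k)$ entries of $X$ are algebraically independent, because together with the first $k$ columns of $A$ they generate all $kn$ entries of $A$. Hence $d-1\ge k(n-k)$. ∎

*Corollary 2.* Follow Appendix B with $\eta=0$. Here $E_i=\mathbb RA_i$ and $Y=\mathbb R^k$, and (4) says that $\Pi L$ is the identity. Also $LE_i\subseteq U_i$ and $\Pi U_i\subseteq E_i$. So the system of subspaces $(\mathbb R^k;E_1,\dots,E_n)$ is a direct summand of $(\mathbb R^\Lambda;U_1,\dots,U_n)$.

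The latter system belongs to a finite list. By the Krull–Schmidt theorem, a finite-dimensional space with $n$ distinguished subspaces has a unique decomposition into indecomposable systems, up to order and isomorphism. It therefore has finitely many direct summands up to isomorphism. Finally, two matrices give isomorphic systems of lines exactly when they differ by row operations and column scalings. ∎
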